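# Sharp Conditions for Uniqueness in the SI Social Distancing Game with Discounting and Diminishing Returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether rational distancing is uniquely determined is a basic question for epidemic games. Olson and Reluga proved uniqueness in the finite-duration SI game when costs are undiscounted and risk falls linearly to zero with spending. We allow any discount rate $h\ge0$ and any convex response of finite initial slope. An equilibrium always exists, and it is unique for every duration and initial prevalence if one explicit integral $\Gamma$ is at most $1$. At all discount rates, this covers every response that reaches zero with its marginal efficiency reduced by a factor of at most $3+2\sqrt2$. No larger factor works for all discount rates. The criterion is exact in the following sense: the games whose responses have a given shape beyond the spending rate $h$ all have unique equilibria if and only if they all satisfy $\Gamma\le1$. The bound $1$ cannot be raised even without discounting, where piecewise-linear responses arbitrarily close to threshold-linear ones can have three or more equilibria.

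## 1 Introduction

People who expect a vaccine on a known date must decide how much to spend on avoiding infection until it arrives. The best choice depends on the course of the epidemic, which depends on what everybody chooses. Reluga (2010) formulated this problem as a differential population game. Such a game makes a definite prediction only if its equilibrium is unique.

Uniqueness has been hard to establish. For SIR dynamics, Reluga (2013) constructed equilibria under piecewise-linear costs, and Elie et al. (2020) proved existence under smooth convex costs. Schnyder et al. (2025) solved an infinite-horizon model in which distancing is paid for in every health state. In related models, multiple equilibria arise from the form of the contact function (Chen, 2012) or from the social benefits of activity (McAdams et al., 2023).

The closest work is by Olson and Reluga (2026). They prove uniqueness in the finite-duration SI game without discounting, when spending at rate $c$ multiplies the risk of infection by the threshold-linear response $\sigma(c)=(1-mc)^+$. They announce the discounted case as forthcoming and conjecture uniqueness for the imperfect response $\max(1-mc,b)$. They also propose reaching all convex responses by way of piecewise-linear ones.

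Our goal is to determine how far their theorem extends. We attach a number $\Gamma$ to each discount rate and each convex response of finite initial slope, and prove uniqueness when $\Gamma\le1$ (Theorem 8). Threshold-linear responses have $\Gamma=0$ at every discount rate. The theorem also covers strictly convex responses such as $((1-mc)^+)^{3/2}$, and all our responses once $h\ge3-2\sqrt2$. We then show that the criterion is exact for classes of games with a common response shape (Theorem 11). Uniqueness fails for some undiscounted piecewise-linear and imperfect responses (Theorem 13).

We use two ideas from Olson and Reluga (2026). One is their decision potential $\Phi$. The other, which they trace to Reluga (2013), is to treat the duration as a function of the initial value. Their proof integrates the trajectories explicitly. Ours derives a scalar equation for the sensitivity of the duration and compares it with an equation that does not involve prevalence.

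Section 2 defines the game, and Section 3 describes its equilibria. Section 4 reduces their number to a property of the duration. Section 5 proves uniqueness, and Section 6 proves the converse statements.

## 2 SI Distancing Game

We use units in which the population size, the transmission rate and the cost of infection equal $1$. The infected fraction is $I$, and $S=1-I$. A *response* is a continuous, convex, nonincreasing function $\sigma:[0,\infty)\to[0,1]$ with $\sigma(0)=1$ and finite initial slope. A *strategy* is a bounded measurable spending rate $c:[0,t_f]\to[0,\infty)$. Strategies that agree almost everywhere are identified.

Fix a discount rate $h\ge0$, a duration $t_f>0$ and an initial prevalence $I_0\in(0,1]$. An individual playing $c$ in a population playing $\bar c$ has disutility

$$D(c,\bar c)=\int_0^{t_f}e^{-ht}\,[c+\sigma(c)I]\,p\,dt,$$

where

$$\dot p=-\sigma(c)Ip,\quad p(0)=1,\qquad \dot I=\sigma(\bar c)IS,\quad I(0)=I_0 .$$

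A strategy $c^*$ is a (Nash) *equilibrium* if it minimizes $D(\cdot,c^*)$.

The response enters the analysis through its *envelope*

$$G(\Phi)=\min_{c\ge0}\,[c+\sigma(c)\Phi].\tag{1}$$

This function is concave, nondecreasing and $1$-Lipschitz on $\mathbb R$. It satisfies $G(\Phi)\le\Phi$, and it is positive for $\Phi>0$. For $\Phi>0$ put

$$s(\Phi)=G'(\Phi+),\qquad \kappa(\Phi)=G(\Phi)-\Phi s(\Phi).$$

If $c$ is a minimizer in (1), then $\sigma(c)$ is a supergradient of $G$ at $\Phi$ and $c=G(\Phi)-\Phi\sigma(c)$. The minimizer is therefore unique except at the countably many corners of $G$. Taking limits from the right shows that $\kappa$ is the largest minimizer and that $\sigma(\kappa)=s$. Both $s$ and $\kappa$ are right-continuous, $s$ is nonincreasing, and $\kappa$ is nondecreasing.

The marginal efficiencies at the spending rates $0$ and $h$ are

$$m=|\sigma'(0+)|,\qquad \mu=|\sigma'(h+)|\le m .$$

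If $\mu\Phi<1$, the bracket in (1) is strictly increasing for $c\ge h$. If $\mu\Phi=1$, then $c=h$ is a minimizer. Hence

$$\kappa(\Phi)\le h\ \text{ if }\mu\Phi<1,\qquad \kappa(\Phi)\ge h\ \text{ if }\mu\Phi\ge1.\tag{2}$$

**Definition.** If $\mu\le1$, set $\Gamma=0$. If $\mu>1$, put $\phi=1/\mu$ and $H=G-h$, so that $H(\phi)=\sigma(h)\phi>0$, and set

$$\Gamma=\frac{H(\phi)^2}{\phi}\int_\phi^1\frac{\Phi\,s(\Phi)}{H(\Phi)^3}\,d\Phi .\tag{3}$$

The number $\Gamma$ depends only on $\sigma$ and $h$.

## 3 Preliminary Analysis

Given the course $I(t)$ of the epidemic, let $W$ be the solution of

$$\dot W=G(IW)-h(1-W),\qquad W(t_f)=1,\tag{4}$$

and put $\Phi=IW$. Here $W$ is the net loss from becoming infected, and $\Phi$ is the decision potential.

**Lemma 1.** *We have $0<W<1$ on $[0,t_f)$. A strategy $c$ is a best response if and only if $c(t)$ is a minimizer in (1) at $\Phi(t)$ for almost every $t$. The least disutility is $1-W(0)$.*

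*Proof.* Since $\dot W\le(I+h)W$ and $W(t_f)=1$, we have $W>0$. The function $e^{-ht}(1-W)$ then has derivative $-e^{-ht}G(\Phi)<0$ and vanishes at $t_f$, so $W<1$ earlier. For any strategy,

$$\frac{d}{dt}\big[e^{-ht}p(1-W)\big]=e^{-ht}p\,\big[\sigma(c)\Phi-G(\Phi)-\sigma(c)I\big].$$

Integration gives

$$D=1-W(0)+\int_0^{t_f}e^{-ht}p\,[c+\sigma(c)\Phi-G(\Phi)]\,dt .$$

The last bracket is nonnegative and vanishes exactly at minimizers, one of which is $\kappa(\Phi)$. Since $p>0$, the claims follow. ∎

The condition in Lemma 1 is pointwise in time. Every equilibrium therefore restricts to an equilibrium of the remaining game at each date, and we need not impose subgame perfection separately.

Define

$$P=G(\Phi)-h(1-W),\qquad F(\Phi,I)=(s+h)\Phi+(\kappa-h)I=I\,(P+sSW),\tag{5}$$

where $s$ and $\kappa$ are evaluated at $\Phi$. The function $F$ is affine in $I$, and

$$F(\Phi,\Phi)=\Phi(s+\kappa)\ge\Phi\,G(\Phi)>0\qquad(0<\Phi\le1).\tag{6}$$

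The next lemma excludes singular solutions. Olson and Reluga (2026) prove monotonicity of $\Phi$ in their setting and announce it for positive discounting.

**Lemma 2.** *Let $\dot I=uIS$, where $u$ is measurable and $u(t)$ is a supergradient of $G$ at $\Phi(t)$ for almost every $t$. Then $F(\Phi(t),I(t))$ has a positive lower bound on $[0,t_f]$, and almost everywhere $u=s(\Phi)$ and $\dot\Phi=F(\Phi,I)$.*

*In particular, every equilibrium equals $\kappa(\Phi)$, is nondecreasing in time, and is the only best response to itself.*

*Proof.* By (4) and the inequality $u\ge s(\Phi)$,

$$\dot\Phi=u\Phi S+IG(\Phi)-h(I-\Phi)\ge F(\Phi,I).\tag{7}$$

Suppose that at some time $t_1$ the state $(\Phi_1,I_1)$ has $F(\Phi_1,I_1)\le0$. Write $s_1=s(\Phi_1)$ and $\kappa_1=\kappa(\Phi_1)$. Since $\Phi_1\le I_1$, (6) forces $\Phi_1<I_1$ and $\kappa_1<h$.

At almost every later time with $\Phi>\Phi_1$, concavity gives $u\le s_1$ and $G(\Phi)\le\kappa_1+s_1\Phi$. Also $I\ge I_1$. The equality in (7) then yields

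$$\dot\Phi\le(s_1+h)\Phi+(\kappa_1-h)I\le(s_1+h)(\Phi-\Phi_1)+F(\Phi_1,I_1).$$

Grönwall's inequality for $(\Phi-\Phi_1)^+$ gives $\Phi(t_f)\le\Phi_1$. This contradicts $\Phi(t_f)=I(t_f)\ge I_1$.

Thus $F>0$ along the trajectory. Because $s$ is lower semicontinuous, so is $t\mapsto F(\Phi(t),I(t))$, and it has a positive minimum. By (7), $\Phi$ is strictly increasing, so it spends zero time at the corners of $G$. Hence $u=s(\Phi)$ and $\dot\Phi=F$ almost everywhere. The statements about an equilibrium $c^*$ follow from Lemma 1 with $u=\sigma(c^*)$. ∎

**Lemma 3.** *Every game has an equilibrium.*

The proof is a standard fixed-point argument, given in Appendix A.

## 4 General Analysis

Assume in this section that $I_0<1$. By Lemma 2 we may use $\Phi$ as the independent variable. Corners of the response then cause no difficulty, because the equations are smooth in the remaining variable $y=\ln(I/S)$. Along trajectories, primes denote $d/d\Phi$.

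An *arc* is a Lipschitz function $I:[a,\omega]\to(0,1)$, with $0<a\le\omega$, such that $F(\Phi,I(\Phi))$ has a positive lower bound and

$$y'=s/F\ \text{ a.e.},\qquad I(\Phi)>\Phi\ \text{ for }\Phi<\omega,\qquad I(\omega)=\omega .\tag{8}$$

Its *duration* is $\int_a^\omega d\Phi/F$. On an arc we set $W=\Phi/I$.

**Lemma 4.** *Equilibria correspond bijectively to arcs with $I(a)=I_0$ and duration $t_f$. The equilibrium disutility is $1-a/I_0$.*

*Proof.* Along an equilibrium, $t\mapsto\Phi(t)$ is bi-Lipschitz by Lemma 2. Changing variables gives an arc with $a=\Phi(0)$ and duration $t_f$.

Conversely, given an arc, define time by $dt=d\Phi/F$. Then $\dot I=sIS$, and $\dot W=F/I-sSW=P$ with $W(t_f)=1$. So (4) holds, and $\kappa(\Phi(t))$ is an equilibrium by Lemma 1. The two constructions are inverse to each other, and $W(0)=a/I_0$. ∎

On an arc, define $n$ by the linear equation

$$n'=q\,(1+sn),\qquad n(\omega)=\frac{1-\omega}{G(\omega)},\qquad q=\frac{(\kappa-h)IS}{F^2}.\tag{9}$$

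It measures how the remaining duration responds to $y$ at fixed $\Phi$. With $E(u)=\exp(-\int_a^u sq\,d\Phi)$ we have $(nE)'=qE$, so

$$n(a)=E(u)\,n(u)-\int_a^u qE\,d\Phi\qquad(a\le u\le\omega).\tag{10}$$

**Lemma 5.** *Let $A$ be the set of $a\in(0,I_0]$ for which there is an arc starting with $I(a)=I_0$. That arc is unique, and $A$ is an interval containing $I_0$. The duration $T(a)$ is continuous on $A$, and $T(I_0)=0$. At each $a\in A$ with $a<I_0$, it has the right derivative*

$$T'_+(a)=-\frac{1+s(a)\,n(a)}{F(a,I_0)}.\tag{11}$$

The proof is in Appendix B. By Lemma 4, the equilibria are counted by the solutions of $T(a)=t_f$.

## 5 Proof of Uniqueness

In view of (11), it is enough to prove $n\ge0$. By (2) and (10), the only part of an arc that can make $n$ negative is the part with $\Phi\ge\phi$. We first normalize $n$ there.

**Lemma 6.** *Let $\mu>1$. On the part of an arc where $\Phi\ge\phi$, we have $P\ge H>0$ and*

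$$n=\frac{SW}{P}\,(1-\ell),\qquad \ell'=-\alpha(1-\ell)-\beta\ell,\qquad \ell(\omega)=0,\tag{12}$$

*where*

$$\alpha=\frac sP\ge0,\qquad \beta=\frac{(\kappa-h)P}{\Phi\,(P+sSW)^2}\ge0 .$$

*Equivalently,*

$$\ell(u)=\int_u^\omega\alpha(\Phi)\exp\Big(\int_u^\Phi(\beta-\alpha)\Big)\,d\Phi .\tag{13}$$

*Proof.* We have $P=H+hW\ge H\ge H(\phi)>0$, and $\kappa\ge h$ by (2). Put $Z=SW$. From $W'=P/F$ and $I'=sIS/F$ we obtain

$$\frac{P'}{P}=\frac sP+\frac hF,\qquad \frac{Z'}{Z}=\frac{P-s\Phi}{WF}=\frac{\kappa-h}{WF}+\frac hF .$$

Let $k=nP/Z$, so that $k(\omega)=1$. Using (9) and $F=I(P+sZ)$,

$$k'=\frac{(\kappa-h)I}{WF^2}(P+sZk)+\alpha k-\frac{(\kappa-h)I}{WF^2}(P+sZ)k=\alpha k+\beta(1-k).$$

Setting $\ell=1-k$ gives (12), whose solution is (13). ∎

The prevalence enters $\alpha$ and $\beta$ only through the terms $hW$ and $sSW$. Dropping these terms gives upper bounds for both coefficients.

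**Lemma 7.** *If $\Gamma\le1$, then $n(a)\ge0$ on every arc.*

*Proof.* If $\mu\omega\le1$, then $q\le0$ almost everywhere by (2), and (10) with $u=\omega$ gives $n(a)>0$.

Otherwise $\mu>1$ and $\omega>\phi$. Put $u_0=\max(a,\phi)$. On $[u_0,\omega]$,

$$\alpha\le\bar\alpha:=\frac sH,\qquad \beta\le\frac{\kappa-h}{\Phi P}\le\bar\beta:=\frac{\kappa-h}{\Phi H}=\frac1\Phi-\frac sH .$$

The solution of $\bar\ell'=-\bar\alpha(1-\bar\ell)-\bar\beta\bar\ell$ with $\bar\ell(\omega)=0$ is

$$\bar\ell(u)=\frac{H(u)^2}{u}\int_u^\omega\frac{\Phi s}{H^3}\,d\Phi\ \ge0 .$$

To bound it above, consider on $[\phi,1]$ the function

$$\frac{u}{H(u)^2}-\int_u^1\frac{\Phi s}{H^3}\,d\Phi .$$

Its derivative is $(H-us)/H^3=(\kappa-h)/H^3\ge0$ almost everywhere. Its value at $\phi$ is $\phi(1-\Gamma)/H(\phi)^2\ge0$. It is therefore nonnegative, and since $\omega<1$ we get $\bar\ell\le1$.

The difference $d=\bar\ell-\ell$ now satisfies

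$$d'=(\alpha-\beta)d-(\bar\alpha-\alpha)(1-\bar\ell)-(\bar\beta-\beta)\bar\ell\le(\alpha-\beta)d .$$

Thus $d\exp(-\int(\alpha-\beta))$ is nonincreasing and vanishes at $\omega$, so $d\ge0$ on $[u_0,\omega]$. Hence $\ell(u_0)\le1$, and $n(u_0)\ge0$ by (12). Finally $q\le0$ on $[a,u_0)$, so (10) gives $n(a)\ge0$. ∎

**Theorem 8.** *Let $\sigma$ be a response and $h\ge0$ a discount rate with $\Gamma\le1$. Then for every $I_0\in(0,1]$ and every $t_f>0$, the game has exactly one equilibrium.*

*Proof.* An equilibrium exists by Lemma 3. If $I_0=1$, then $I\equiv1$, so (4) determines $\Phi$ and Lemma 2 determines the equilibrium. If $I_0<1$, Lemmas 5 and 7 show that $T$ is continuous on the interval $A$ and has a negative right derivative at every point except $I_0$. So $T$ is strictly decreasing, and Lemma 4 gives uniqueness. ∎

The hypothesis can often be read from the slopes of $\sigma$. If $\sigma$ has a zero, let $c_*$ be the first one and put $\mu_*=|\sigma'(c_*-)|$. Otherwise put $c_*=\infty$ and $\mu_*=0$.

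**Corollary 9.** *The equilibrium is unique for every $I_0$ and $t_f$ under any one of the following conditions.*

*(a) $\mu\le(3+2\sqrt2)\max(1,\mu_*)$.*

*(b) $h<c_*<\infty$ and $\displaystyle\Lambda:=\frac{\mu^2}{\sigma(h)}\int_h^{c_*}\frac{dc}{|\sigma'(c)|}\le3$.*

*(c) $h\ge3-2\sqrt2$.*

*Proof.* We may assume $\mu>1$, since otherwise $\Gamma=0$.

(a) Put $w=1/\max(1,\mu_*)$, $\rho=w/\phi\ge1$ and $x=H(\phi)/H(w)$. We have $s=0$ on $[w,1)$, because $c_*$ is a minimizer there. Integration by parts in (3) gives

$$\Gamma=\frac{H(\phi)^2}{2\phi}\left[\frac{\phi}{H(\phi)^2}-\frac{w}{H(w)^2}+\int_\phi^w\frac{d\Phi}{H^2}\right].$$

The concave function $H$ lies above its chord, so the last integral is at most $(w-\phi)/(H(\phi)H(w))$. Therefore

$$\Gamma\le\tfrac12\big[1+(\rho-1)x-\rho x^2\big]\le\frac{(\rho+1)^2}{8\rho}.\tag{14}$$

The right side is at most $1$ for $1\le\rho\le3+2\sqrt2$.

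(b) For $\Phi\ge\phi$, the largest minimizer $\kappa(\Phi)$ lies in $[h,c_*]$, and

$$s(\Phi)=\sigma(\kappa(\Phi))=\int_h^{c_*}|\sigma'(c)|\,\mathbf 1\{\Phi|\sigma'(c)|<1\}\,dc .$$

Using $H\ge\sigma(h)\phi$ and then Tonelli's theorem,

$$\Gamma\le\frac{1}{\sigma(h)\phi^2}\int_\phi^\infty\Phi s\,d\Phi=\frac{1}{2\sigma(h)\phi^2}\int_h^{c_*}\Big(\frac1{|\sigma'|}-\phi^2|\sigma'|\Big)dc=\frac{\Lambda-1}{2}.\tag{15}$$

(c) Convexity gives $\mu h\le1-\sigma(h)\le1$. So $\mu\le3+2\sqrt2$, and (a) applies. ∎

Since $\mu\le m$, part (a) holds at every discount rate when $m\le(3+2\sqrt2)\mu_*$. The theorem of Olson and Reluga is the case $m=\mu_*$, $h=0$.

Part (b) allows the slope to vanish at $c_*$. For $\sigma(c)=((1-c/c_*)^+)^\nu$ with $1\le\nu<2$, direct integration gives $\Lambda=\nu/(2-\nu)$ for every $h<c_*$. For $h\ge c_*$ we have $\mu=0$. These responses therefore give uniqueness for all $c_*$, $h$, $I_0$ and $t_f$ when $1\le\nu\le3/2$.

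## 6 Multiple Equilibria

The same equations show how uniqueness is lost.

**Lemma 10.** *Suppose $m=\mu>1$, and let $\phi<I_1<1$. There is an arc starting with $I(\phi)=I_1$. It has $\omega\ge I_1$ and*

$$n(\phi)=-\frac{(1-I_1)(\ell(\phi)-1)}{\sigma(h)I_1+h}.\tag{16}$$

*If $n(\phi)<-1$, then for some $I_0$ and all $t_f$ in some open interval, the game has at least three equilibria, with distinct disutilities.*

*Proof.* For $\phi\le\Phi\le I<1$, (2) and (6) give $F\ge\phi G(\phi)$. The solution of $y'=s/F$ from $(\phi,I_1)$ thus has bounded nonnegative slope, and meets the diagonal $I=\Phi$ at some $\omega\in[I_1,1)$. Formula (16) is (12) with $W=\phi/I_1$ and $P=\sigma(h)\phi+h\phi/I_1$.

Because $m=\mu$, we have $s=1$ and $\kappa=0$ for $\Phi<\phi$. We also have $h<\phi$, since $\sigma(h)=1-h/\phi>0$. So $F=(1+h)\Phi-hI$ is bounded away from zero just to the left of $(\phi,I_1)$, and the arc extends there.

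If $n(\phi)<-1$, choose $a<\phi$ on the extended arc with $n(a)<-1$, and put $I_0=I(a)>a$. By (11), $T'_+(a)>0$, so $T(a_1)>T(a)$ for some $a_1\in(a,I_0)$. Lemmas 3 and 4 show that $T$ takes every positive value on $A$. It is bounded on $[a,I_0]$, so $T(a_2)>T(a_1)$ for some $a_2<a$.

Since $T(I_0)=0$, every $t_f\in(T(a),T(a_1))$ is attained in each of $(a_2,a)$, $(a,a_1)$ and $(a_1,I_0)$. Lemma 4 completes the proof. ∎

### 6.1 Exactness of the criterion

The *profile* of a game with $\mu>1$ is the part of its response beyond the spending rate $h$, rescaled to have initial value $1$ and initial slope $-1$:

$$\sigma_0(x)=\frac{\sigma\big(h+\sigma(h)x/\mu\big)}{\sigma(h)} .$$

Let $g$ be the envelope of $\sigma_0$, and let $g'$ be its right derivative. Then $g(1)=1$. By (2), $H(\phi z)=\sigma(h)\phi\,g(z)$ for $z\ge1$, so

$$\Gamma=\int_1^\mu\frac{z\,g'(z)}{g(z)^3}\,dz .\tag{17}$$

With $z=\Phi/\phi$ and $\varepsilon=h/\sigma(h)$, the coefficients in Lemma 6 become

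$$\phi\alpha=\frac{g'}{g+\varepsilon z/I},\qquad \phi\beta=\frac{(g-zg')(g+\varepsilon z/I)}{z\,(g+\varepsilon z/I+zg'S/I)^2}.\tag{18}$$

**Theorem 11.** *Let $\sigma_0$ be a response with initial slope $-1$ and envelope $g$. Every game $(\sigma,h,I_0,t_f)$ with profile $\sigma_0$ has a unique equilibrium if and only if*

$$\int_1^\infty\frac{z\,g'(z)}{g(z)^3}\,dz\le1 .\tag{19}$$

*If (19) fails, there are games with this profile, with arbitrarily small $h>0$, that have at least three equilibria.*

*Proof.* Sufficiency follows from (17) and Theorem 8.

Suppose (19) fails. Choose $L>1$ and $\eta\in(0,1)$ with $\int_1^L zg'g^{-3}\,dz>1+2\eta$. For $r\in(0,1)$ and $\mu>1$, put $h=(1-r)/\mu$ and

$$\sigma(c)=\begin{cases}1-\mu c,& 0\le c\le h,\\ r\,\sigma_0\big(\mu(c-h)/r\big),& c\ge h.\end{cases}$$

This is a response with $m=\mu$, $\sigma(h)=r$ and profile $\sigma_0$.

Take the arc of Lemma 10, and suppose $L/\mu<I_1$. The arc then covers $1\le z\le L$, where $I_1\le I<1$, $1\le g\le L$ and $0\le g'\le1$. By (18), as $(\varepsilon,I_1)\to(0,1)$,

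$$\phi\alpha\to\frac{g'}g,\qquad \phi(\beta-\alpha)\to\frac1z-\frac{2g'}g ,$$

uniformly in $z\in[1,L]$ and in the remaining parameters. In (13) with $u=\phi$, the contribution of $1\le z\le L$ therefore tends to $\int_1^Lzg'g^{-3}\,dz$. The rest of that integral is nonnegative. So we can fix $I_1<1$ and $\varepsilon_0\in(0,1)$ such that $\ell(\phi)\ge1+\eta$ whenever $h/r\le\varepsilon_0$ and $L/\mu<I_1$.

Now fix $r<(1-I_1)\eta/2$. Both requirements hold for all large $\mu$, and (16) gives

$$n(\phi)\le-\frac{(1-I_1)\eta}{2r}<-1 .$$

Lemma 10 applies, and $h\to0$ as $\mu\to\infty$. ∎

The remaining examples use responses with two slopes. For $0<b<1<\rho$, let

$$\sigma_{b,\rho}(x)=\max\Big\{1-x,\ b-\frac{x-1+b}{\rho},\ 0\Big\}.$$

Its envelope equals $1-b+bz$ on $[1,\rho]$ and is constant for $z\ge\rho$.

**Corollary 12.** *For every $\rho>3+2\sqrt2$, some game with $h>0$, $\mu_*>1$ and $m=\mu=\rho\mu_*$ has at least three equilibria. The constant in Corollary 9(a) is therefore the best possible.*

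*Proof.* Take $\sigma_0=\sigma_{b,\rho}$ with $b=(\rho+1)/(\rho-1)^2$, which is less than $1$ because $\rho>3$. The envelope is linear on $[1,\rho]$, and $1/g(\rho)=(\rho-1)/(2\rho)$. Both inequalities in (14) are then equalities, so the integral in (19) equals $(\rho+1)^2/(8\rho)>1$. Use the construction in Theorem 11 with $\mu>\rho$ large. ∎

### 6.2 Undiscounted games

Multiple equilibria do not require discounting.

**Theorem 13.** *Let $h=0$ and $\delta>0$. There is a piecewise-linear response reaching zero, with*

$$\Gamma<1+\delta,\qquad \Lambda<3+\delta,\qquad \sup_{c\ge0}|\sigma(c)-(1-mc)^+|<\delta,$$

*that has at least three equilibria for some $I_0$ and $t_f$. Thus the constants in Theorem 8 and Corollary 9(b) are the best possible even for $h=0$.*

*The response $\max(1-mc,b)$ also has at least three equilibria for some $I_0$ and $t_f$, provided $b>0$ is small enough and $m$ is large enough depending on $b$.*

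*Proof.* Fix $\lambda\in(2,2+\delta)$ and $0<I_1<1-2/\lambda$. For small $b\in(0,1/2)$ put $\rho=\sqrt{\lambda/b}$, take $m>\rho/I_1$, and let $\sigma(c)=\sigma_{b,\rho}(mc)$. Then

$$\Lambda=1-b+b\rho^2<1+\lambda,$$

and $\Gamma<\lambda/2$ by (15). The response differs from $(1-mc)^+$ by at most $b$.

The arc of Lemma 10 covers $1\le z<\rho$. There (18), with $\varepsilon=0$, gives $b/(1+b\rho)\le\phi\alpha\le b$ and

$$\phi\beta=\frac{(1-b)(1-b+bz)}{z(1-b+bz/I)^2}\ge\frac1z\Big(1+\frac{bz}{(1-b)I_1}\Big)^{-2}\ge\frac1z-\frac{4b}{I_1}.$$

Hence $\phi(\beta-\alpha)\ge1/z-5b/I_1$, and (13) yields

$$\ell(\phi)\ge\frac{b}{1+b\rho}\,e^{-5b\rho/I_1}\,\frac{\rho^2-1}{2}.$$

As $b\to0$ we have $b\rho\to0$, so the right side tends to $\lambda/2>1/(1-I_1)$. For small $b$ we thus have $(1-I_1)\ell(\phi)>1$. By (16) with $h=0$, this says $n(\phi)<-1$, and Lemma 10 applies.

The estimate used the envelope only on $1\le z\le\rho$. The response $\max(1-mc,b)$ has the same envelope there, which proves the last statement. ∎

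**Example.** Take $h=0$ and

$$\sigma(c)=\max\{1-100c,\ 0.0975-5c,\ 0\},$$

so that $b=1/20$ and $\rho=20$. Let $I_1=1/3$. For $1\le z\le20$, equations (8) and (9) read

$$\frac{dy}{dz}=\frac1{z+19I},\qquad \frac{d}{dz}(1+bn)=\frac{19IS}{(z+19I)^2}\,(1+bn).$$

Differentiation shows that $zS/I-19\ln I$ and $(1+bn)I/[S(z+19I)]$ are constant on this range.

Let $I_2=1-S_2$ be the prevalence at $z=20$. The first constant gives $20S_2/I_2=2+19\ln(3I_2)$. At $0.604$ the decreasing left side is below $13.2$ and the increasing right side is above $13.2$, so $S_2>0.396$.

Since $s=0$ for $z\ge20$, we have $\ell=0$ at $z=20$, and (12) gives $bn=20S_2/(39I_2)$ there. The second constant then gives $1+bn(\phi)=44/(117S_2)<0.95$. Thus $n(\phi)<-1$, and this response has at least three equilibria for suitable $I_0$ and $t_f$.

## 7 Discussion

Uniqueness in the SI distancing game survives any discount rate and a definite amount of diminishing returns, measured by $\Gamma$. Convexity alone is not enough. In particular, uniqueness for all convex responses cannot be obtained by approximation from piecewise-linear ones, since it already fails with two slopes.

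We interpret the failure as fatalism, an effect studied by Kremer (1996) and Auld (2003). People who expect high prevalence later place less value on staying susceptible now. They begin distancing later, and this produces the prevalence they expected. With a threshold-linear response, someone who has begun distancing is completely safe, so later prevalence does not affect the decision to begin. A long phase of partial protection restores that dependence.

Two questions remain open here. Theorem 11 concerns all games with a given profile, and we do not claim that each pair $(\sigma,h)$ with $\Gamma>1$ admits multiple equilibria. Also, the sharpness of $3+2\sqrt2$ uses small positive discount rates. For $h=0$ alone, Corollary 9 and the example place the critical value of $m/\mu_*$ between $3+2\sqrt2$ and $20$.

## Appendix A: Existence of Equilibria

We use the fixed-point theorem of Fan (1952) and Glicksberg (1952). It states that a correspondence from a nonempty compact convex subset of a Hausdorff locally convex space to itself has a fixed point if its graph is closed and its values are nonempty and convex.

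*Proof of Lemma 3.* Let $\mathcal U=\{u\in L^2(0,t_f):0\le u\le1\}$ with the weak topology. It is convex, compact and metrizable. For $u\in\mathcal U$, solve $\dot I=uIS$ with $I(0)=I_0$, then solve (4), and put $\Phi_u=IW$. Let $B(u)$ be the set of $v\in\mathcal U$ such that

$$G(x)\le G(\Phi_u(t))+v(t)\,(x-\Phi_u(t))\quad\text{for all rational }x\text{ and almost every }t.\tag{20}$$

This says that $v(t)$ is a supergradient at $\Phi_u(t)$. The set $B(u)$ is convex and contains $s(\Phi_u)$.

Suppose $u_j\to u$ and $v_j\to v$ weakly, with $v_j\in B(u_j)$. Then $\int_0^tu_j\to\int_0^tu$ uniformly in $t$, so the prevalences converge uniformly. Grönwall's inequality in (4) gives $\Phi_{u_j}\to\Phi_u$ uniformly. Inequality (20), integrated over any measurable set, therefore passes to the limit. So $v\in B(u)$, and the graph is closed.

A fixed point $u\in B(u)$ satisfies the hypothesis of Lemma 2. Hence $u=s(\Phi_u)=\sigma(\kappa(\Phi_u))$ almost everywhere, and $\kappa(\Phi_u)$ is an equilibrium by Lemma 1. ∎

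## Appendix B: Differentiability of the Duration

*Proof of Lemma 5.* The one-point arc shows that $I_0\in A$ and $T(I_0)=0$. Fix $a_0\in A$ with $a_0<I_0$, and an arc $\hat I$ on $[a_0,\hat\omega]$ with $\hat I(a_0)=I_0$. Let

$$K=\{(\Phi,I):a_0\le\Phi\le\hat\omega,\ \Phi\le I\le\hat I(\Phi)\}.$$

The function $F$ has a positive lower bound on the upper boundary of $K$ by definition, and on the lower boundary by (6). It is affine in $I$ with bounded slope, so it has a positive lower bound on $K$ and on a slightly thicker region. There $1/F$ is measurable in $\Phi$, its first two $y$-derivatives are bounded, and $\partial_y(1/F)=-q$.

Consequently $y'=s/F$ has unique local solutions in this region, and they do not cross. For $a\in[a_0,I_0]$, the solution from $(a,I_0)$ starts in $K$ and stays at or below $\hat I$. It must meet the diagonal no later than $\hat\omega$. This proves that arcs are unique and that $[a_0,I_0]\subset A$.

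Now let $a_0\le a<a+\epsilon\le I_0$. Use plain symbols for the arc from $a$ and tildes for the arc from $a+\epsilon$, so that $\tilde\omega\le\omega$. The constants in the $O(\cdot)$ terms below do not depend on $a$ or $\epsilon$. We have

$$T(a)-T(a+\epsilon)=\int_a^{a+\epsilon}\frac{d\Phi}F+\int_{a+\epsilon}^{\tilde\omega}\Big(\frac1F-\frac1{\tilde F}\Big)d\Phi+\int_{\tilde\omega}^{\omega}\frac{d\Phi}F .\tag{21}$$

Put $\Delta=y-\tilde y$ on $[a+\epsilon,\tilde\omega]$. Its initial value is $\int_a^{a+\epsilon}(s/F)\,d\Phi$, so Grönwall's inequality gives $\Delta=O(\epsilon)$. By Taylor's theorem,

$$\frac1F-\frac1{\tilde F}=-q\Delta+O(\epsilon^2),\qquad \Delta'=-sq\Delta+O(\epsilon^2).\tag{22}$$

The third integral in (21) is the time the first arc takes to reach $W=1$ from $\Phi=\tilde\omega$. At that starting point,

$$1-W=\frac{I-\tilde I}{I}=S\,\Delta(\tilde\omega)+O(\epsilon^2).$$

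On $K$ we have $\dot W=P\ge G(a_0)/2$ whenever $h(1-W)\le G(a_0)/2$. For small $\epsilon$, then, $W$ increases throughout this last stretch and reaches $1$ in time $O(\epsilon)$. Since $F$ is bounded, $\omega-\tilde\omega=O(\epsilon)$, and $P=G(\omega)+O(\epsilon)$ on the stretch. Therefore

$$\int_{\tilde\omega}^\omega\frac{d\Phi}F=\frac{1-\omega}{G(\omega)}\,\Delta(\tilde\omega)+O(\epsilon^2)=n(\omega)\Delta(\tilde\omega)+O(\epsilon^2).\tag{23}$$

All three terms of (21) are $O(\epsilon)$, so $T$ is Lipschitz on $[a_0,I_0]$. As $a_0$ was arbitrary, $T$ is continuous on $A$.

Finally fix $a$ and let $\epsilon\downarrow0$. Because $s$ and $\kappa$ are right-continuous, the first term of (21) is $\epsilon/F(a,I_0)+o(\epsilon)$. For the same reason, (22) gives

$$\Delta(\Phi)=\frac{\epsilon\,s(a)}{F(a,I_0)}\,E(\Phi)+o(\epsilon)$$

uniformly in $\Phi$. Substituting this with (22) and (23) into (21), we obtain

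$$T(a)-T(a+\epsilon)=\frac{\epsilon}{F(a,I_0)}\Big[1+s(a)\Big(E(\omega)n(\omega)-\int_a^\omega qE\,d\Phi\Big)\Big]+o(\epsilon).$$

By (10), the inner parenthesis equals $n(a)$. This proves (11). ∎
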